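# Implicit Regularization Cannot Be Characterized Even Approximately by Data-independent Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common explanation of generalization is that gradient flow keeps some complexity measure comparable to its least value among the networks that fit the data. We show that no informative measure has this property on all datasets. Take a fully connected network of any depth and width with a standard smooth activation, any nonconstant analytic teacher, and almost any initialization that agrees with the teacher at some input. By choosing only the training inputs, with all labels given by the teacher, we make gradient flow converge with zero loss to any prescribed point of a large affine space of first-layer parameters. In wide, randomly initialized networks, the trained function can be made to approximate any function. We prove a similar theorem for two-layer ReLU networks with at least two neurons. For these networks we also give a distribution on which gradient flow interpolates and fails to generalize, while norm minimization succeeds.

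## 1 Introduction

An overparameterized neural network (NN) can fit its data in many ways, and training selects one of them. The idea of implicit regularization is that this selection favors simplicity: if a simple network fits the data, then the trained network is simple too.

Vardi and Shamir (2021) and Zhang, Xu, Luo and Zhang (2022) showed, mainly for one neuron, that gradient flow (GF) need not minimize a data-independent function exactly. But generalization does not require exact minimization. Vardi and Shamir also proved that a single ReLU neuron minimizes the Euclidean norm within a factor of 2, and they proposed approximate characterizations as a way forward. Zhang et al. likewise ask what partial information a data-independent function can give. This leaves three questions: (i) Does GF minimize an informative function up to a constant factor, or up to any fixed distortion? (ii) How complex can the trained network be when the labels come from a fixed simple function? (iii) Can the gap between implicit and explicit regularization affect generalization?

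We answer these questions for the square loss. Below, $d$ is the input dimension and $m$ is the width of the first layer.

- **(a)** For every depth and width, correctly labelled data can steer GF to every point of an affine space of dimension $m(d-2)$ (Theorem 6.1). For two-layer NNs this takes $5m+1$ samples, against $(d+2)m+1$ parameters. With more samples it also holds for gradient descent and preconditioned flows.
- **(b)** Every function that GF minimizes approximately is therefore bounded above on that space (Corollary 6.1). This excludes all norms and all upper bounds on the Lipschitz constant, for every approximation factor.
- **(c)** In wide NNs, the functions that GF learns from one fixed teacher approximate every measurable function (Theorem 6.2).
- **(d)** For ReLU networks, two hidden neurons and a linear teacher already make the approximation factor infinite (Theorem 6.3). At every width $m\ge2$, GF can also fail on i.i.d. data from which norm minimization learns (Theorem 6.4).

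## 2 Related Works

Exact characterizations are known for models that reduce to mirror flow, possibly after a time change (Woodworth et al., 2020; Azulay et al., 2021; Li et al., 2022). Approximate ones are known for one ReLU neuron (Vardi and Shamir, 2021) and under conditioning assumptions on the Jacobian (Oymak and Soltanolkotabi, 2019). On orthogonal inputs, two-layer ReLU networks minimize the norm exactly or within a constant factor, depending on their width (Boursier et al., 2022; Town et al., 2026).

On the negative side, Dauber et al. (2020) treat specially designed convex problems. Razin and Cohen (2020) give a matrix completion problem in which all norms diverge, and they suggest rank as the right measure. Chistikov et al. (2023) show that ReLU networks can select a rank-one interpolant whose norm is not minimal. In our results the trajectories converge, their limits are prescribed, and the complexity measure is arbitrary.

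Choosing data to control a learner is also the subject of data poisoning. Lu et al. (2023) ask which parameters can be made stationary. Slutzky et al. (2024) show that correctly labelled samples can destroy the implicit bias of state space models.

We use several known ideas. The path-length estimate in Lemma 5.1 follows Oymak and Soltanolkotabi (2019), and the linearization in Theorem 6.2 follows Jacot et al. (2018). Identifiability and independence of parameter derivatives were studied by Fefferman (1994) and Fukumizu (1996). We need independence along a curve that itself depends on the parameters. Theorem 6.4 rests on the alignment, or condensation, of small neurons (Maennel et al., 2018; Luo et al., 2021; Chistikov et al., 2023). Its closest predecessors are Holzmüller and Steinwart (2022) and Boursier and Flammarion (2025), where training stalls at positive loss. In our example the loss goes to zero.

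## 3 Preliminaries

**Definition 3.1.** A *network* with $H\ge1$ hidden layers of widths $m_1,\dots,m_H$ is given by
$$q^1=W^1x+b^1,\qquad q^{l+1}=W^{l+1}\sigma(q^l)+b^{l+1},\qquad f_\theta(x)=q^{H+1}\in\mathbb R .$$
The vector $\theta\in\mathbb R^M$ lists all weights and biases. We put $m_0=d$, $m_{H+1}=1$ and $m=m_1$. A *ReLU network* will mean the two-layer model $f_\theta(x)=\sum_{k=1}^m a_k(w_k\cdot x)_+$.

**Definition 3.2.** An activation $\sigma$ is *admissible* if it is real-analytic on $\mathbb R$ and $1,\sigma,\sigma',\sigma\sigma'$ are linearly independent over the polynomials.

**Lemma 3.1.** *Sigmoid, tanh, Softplus, SiLU and GELU are admissible.*

All proofs are in the Appendix.

**Definition 3.3.** Fix a nonempty connected open set $\Omega\subseteq\mathbb R^d$. A *dataset* is a finite family $S=\{(x_i,y_i)\}$ in $\Omega\times\mathbb R$. It is *labelled by the teacher* $g:\Omega\to\mathbb R$ if $y_i=g(x_i)$ for all $i$. We write
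$$L_S(\theta)=\tfrac12\sum_i(f_\theta(x_i)-y_i)^2,\qquad \mathcal M_S=L_S^{-1}\{0\}.$$
GF is the solution of $\dot\theta=-\nabla L_S(\theta)$ with $\theta(0)=\theta_0$. We say that $S$ *steers GF to* $\theta^*$ if $\theta(t)\to\theta^*\in\mathcal M_S$.

For ReLU networks, $\Omega$ is the ball of radius 2. There GF means any locally absolutely continuous solution in which the derivative of ReLU at 0 takes values in $[0,1]$. This includes all Clarke subgradient flows.

## 4 Approximate Regularization

**Definition 4.1.** Fix $\theta_0$. A function $G:\mathbb R^M\to\mathbb R$ is an *approximate regularizer* if there is a function $\Phi:\mathbb R\to\mathbb R$ such that, whenever $S$ steers GF to $\theta^*$,
$$G(\theta^*)\le\Phi(G(\theta))\qquad\text{for all }\theta\in\mathcal M_S .$$

Both $G$ and $\Phi$ may depend on $\theta_0$ and on the architecture, and neither needs any regularity. The choice $\Phi(t)=t$ gives the weak characterization of Zhang et al. (2022). The theorem of Vardi and Shamir has $G(\theta)=|\theta-\theta_0|$ and $\Phi(t)=2t$.

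Let $\mathcal R(\theta_0,g)$ be the set of points to which datasets labelled by $g$ steer GF. If $g=f_{\theta^\dagger}$, then $\theta^\dagger$ fits all these datasets. Hence every approximate regularizer satisfies
$$G\le\Phi(G(\theta^\dagger))\quad\text{on }\mathcal R(\theta_0,g).\tag{1}$$
Our task is to show that $\mathcal R(\theta_0,g)$ is very large.

## 5 Mechanisms and Examples

### 5.1 Crossing Mechanism

Suppose that, in orthonormal coordinates $\theta=(\varphi,V)\in\mathbb R^K\times\mathbb R^{m\times r}$, a model has the form
$$f_\theta(x)=F(\varphi,x,V\xi(x)),\tag{2}$$
where $\xi:\mathbb R^d\to\mathbb R^r$ is affine and onto. On the affine subspace $P=\xi^{-1}\{0\}$, the output does not depend on $V$. Write $\theta_0=(\varphi_0,V_0)$ and
$$\mathcal A_P=\{(\varphi_0,V):V\in\mathbb R^{m\times r}\}.$$
For $z\in P$, let $\psi(z)\in\mathbb R^K$ and $\delta(z)\in\mathbb R^m$ be the gradients of $F$ in its first and third arguments at $(\varphi_0,z,0)$.

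**Definition 5.1.** A set $Z\subseteq P\cap\Omega$ is a *crossing set* for $\theta_0$ and $g$ if:

1. For each $z\in Z$, $F$ is smooth near $(\varphi_0,z,0)$ and $g$ is smooth near $z$.
2. At each $z\in Z$, the function $(f_{\theta_0}-g)|_P$ vanishes and has nonzero gradient.
3. The vectors $\psi(z)$, $z\in Z$, span $\mathbb R^K$, and the vectors $\delta(z)$, $z\in Z$, span $\mathbb R^m$.

**Lemma 5.1 (Crossing Mechanism).** *Let $Z$ be a crossing set and let $\theta^*=(\varphi_0,V^*)\in\mathcal A_P$.*

*(a) Suppose $V^*-V_0=\sum_{i=1}^m\delta(z_i)\xi_i^{T}$, where $z_i\in Z$, the $\delta(z_i)$ form a basis, and all $\xi_i\ne0$. Then some dataset of $K+m$ samples labelled by $g$ steers GF to $\theta^*$.*

*(b) For any $V^*$ and $\rho>0$, there are a dataset $S$ of $K+mr$ samples labelled by $g$ and a compact set $T\subset\{|\varphi-\varphi_0|<\rho\}$ containing $\theta_0$ with these properties:*

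- *$L_S$ is smooth near $T$ and exceeds $L_S(\theta_0)$ on $\partial T$;*
- *$\theta^*$ is the only zero of $L_S$ in $T$;*
- *$|\nabla L_S|^2\ge cL_S$ on $T$ for some $c>0$.*

*Hence every flow $\dot\theta=-Q(\theta)\nabla L_S$ from $\theta_0$, with $Q$ continuous and positive definite near $T$, converges to $\theta^*$.*

The idea is as follows. Samples on $Z$ hold $\varphi$ in place. A sample at distance $\epsilon$ from $P$ responds to $V$ at order $\epsilon$. Moving that sample across $Z$, parallel to $P$, changes its residual by any desired amount of the same order. So the positions of the inputs act as freely chosen labels for $V$, although every actual label is correct.

### 5.2 Example for the Crossing Mechanism

Let $d=3$, $g(x)=x_2$ and $f_\theta(x)=a\tanh(q)+c$, where $q=w\cdot x+b$. Suppose $aw_1\neq0$ at initialization. Take $P=\{x_3=0\}$ and $V=w_3$.

On $P$, the network meets the teacher along the curve $x_2=a\tanh(q)+c$. Along this curve, the five components of $\psi$ span the independent functions $1,\sigma,\sigma',q\sigma',\sigma\sigma'$ of $q$. So the curve is a crossing set. Six samples with labels $y=x_2$ can therefore send $w_3$ to any value, although the teacher ignores $x_3$.

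### 5.3 Condensation Mechanism

The second mechanism uses data that do not depend on the initialization. Let $\mathcal D_d$ be the law of
$$x=e_1+\zeta e_2+e_J,\qquad y=(x_1)_+-(x_2)_+,$$
where $\zeta$ and $J$ are independent and uniform on $\{-0.1,0,0.1\}$ and $\{3,\dots,d\}$. Call a sample of size $n\ge1000$ *good* if the $J_i$ are distinct and each value of $\zeta$ occurs at least $n/4$ times.

**Lemma 5.2 (Condensation Mechanism).** *Fix a good sample. Let $\bar\theta=(\bar a_k,\bar w_k)_k$ be a ReLU network with $|\bar a_k|=|\bar w_k|$ and $\bar w_k\cdot x_i\ne0$ for all $k,i$. Assume that $\bar a_k>0$ and $\bar w_k\cdot x_i>0$ for some $k,i$. Then, for all sufficiently small $\alpha>0$, every GF from $\alpha\bar\theta$ converges to some $\theta^*\in\mathcal M_S$ with*
$$|\theta^*|^2\ge\frac{\sqrt n}{25},\qquad \mathbb E_{\mathcal D_d}(f_{\theta^*}(x)-y)^2\ge\frac1{2000}.$$

## 6 Crossing Recipes

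We now construct crossing sets for standard architectures and then state the main theorems.

### 6.1 Recipe for Networks of Any Depth

Let $d\ge3$ and let $P$ be a two-dimensional affine plane. Split $\mathbb R^{d+1}$ into the span of $P\times\{1\}$ and its orthogonal complement. Let $\pi(x)\in\mathbb R^3$ and $\xi(x)\in\mathbb R^{d-2}$ be orthonormal coordinates of the two parts of $(x,1)$. Then
$$q^1=U\pi(x)+V\xi(x),$$
so the network has the form (2), with $\varphi$ consisting of $U$ and the later layers.

The space $\mathcal A_P$ has dimension $m(d-2)$. It consists of the networks obtained from $\theta_0$ by adding, to each first-layer preactivation, an arbitrary affine function that vanishes on $P$.

The recipe is to follow the curve in $P$ along which the initial network meets the teacher.

**Proposition 6.1.** *Let $\sigma$ be admissible and let $g$ be real-analytic on $\Omega$ with $\partial_2g\not\equiv0$. For almost every $\theta_0$ such that $f_{\theta_0}-g$ has a zero in $\Omega$, some plane $P=x^0+\operatorname{span}(e_1,e_2)$ contains an analytic arc that is a crossing set.*

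Every nonconstant $g$ satisfies $\partial_2g\not\equiv0$ after a permutation of the coordinates.

### 6.2 Recipe for ReLU Networks

Write $x=(z,\xi)\in\mathbb R^3\times\mathbb R^{d-3}$ and $P=\{\xi=0\}$. With $s_k=\operatorname{sgn}a_k$ and $|a_k|w_k=(\varphi_k,v_k)$, the network is
$$\sum_k s_k(\varphi_k\cdot z+v_k\cdot\xi)_+ .\tag{3}$$
For fixed signs, we regard this as a model of the form (2) with parameters $(\varphi_k,v_k)_k$.

**Proposition 6.2.** *Let $m\ge2$, $d\ge4$ and $g(x)=x_1$. For almost every $\bar\theta$ and all sufficiently small $\alpha>0$, the model (3) has a crossing set at the parameter corresponding to $\alpha\bar\theta$.*

### 6.3 Main Theorems

**Theorem 6.1.** *Consider a network of any depth and widths, with admissible activation and $d\ge3$. Let $g$ be real-analytic and nonconstant on $\Omega$. For almost every $\theta_0$ such that $f_{\theta_0}-g$ has a zero in $\Omega$, there is a plane $P$ with*
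$$\mathcal A_P\subseteq\mathcal R(\theta_0,g).$$
*More precisely, for every $\theta^*\in\mathcal A_P$:*

*(a) Some dataset of $M-m(d-3)$ samples labelled by $g$ steers GF to $\theta^*$.*

*(b) On some dataset of $M$ samples labelled by $g$, every flow $\dot\theta=-Q(\theta)\nabla L_S$ from $\theta_0$, with $Q$ continuous and positive definite, converges to $\theta^*\in\mathcal M_S$. So does gradient descent, for every step size below a threshold independent of $\theta^*$.*

**Corollary 6.1.** *For these networks and almost every $\theta_0$, there is an affine space of dimension $m(d-2)$ on which every approximate regularizer is bounded above. No function with bounded sublevel sets is an approximate regularizer. Neither is any upper bound on the Lipschitz constant of $f_\theta$ on $\Omega$.*

The next theorem shows how large $\mathcal R(\theta_0,g)$ is in function space.

**Theorem 6.2.** *In the setting of Theorem 6.1, let $\Omega$, $\sigma'$ and $\sigma''$ be bounded. Draw the entries of $W^l$ from $N(0,1/m_{l-1})$ and the biases from $N(0,1)$, independently. Fix any measurable $h:\Omega\to\mathbb R$ and any $\varepsilon>0$. Let $m_1,\dots,m_H$ tend to infinity, in this order.*

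*With probability tending to one, the following holds. If $f_{\theta_0}-g$ has a zero in $\Omega$, then some dataset labelled by $g$ steers GF to a network $\theta^*$ with*
$$\operatorname{vol}\{x\in\Omega:|f_{\theta^*}(x)-h(x)|>\varepsilon\}\le\varepsilon .$$

All activations in Lemma 3.1 qualify. The teacher may be a fixed network with one neuron per layer. Suppose its complexity $G(\theta^\dagger)$ and the distortion $\Phi$ do not depend on the widths or the initialization. Then (1) shows that networks below one fixed level of $G$ approximate every function, so $G$ does not control capacity.

**Theorem 6.3.** *Consider ReLU networks with $m\ge2$ and $d\ge4$. For almost every $\bar\theta=(\bar a_k,\bar w_k)_k$ there is $\alpha_0>0$ with the following property. For all $0<\alpha<\alpha_0$ and all $v_1,\dots,v_m\in\mathbb R^{d-3}$, some dataset of $md$ samples labelled by $g(x)=x_1$ steers GF from $\alpha\bar\theta$ to a network computing*
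$$\sum_k\operatorname{sgn}(\bar a_k)\big(\alpha^2|\bar a_k|\,\bar u_k\cdot z+v_k\cdot\xi\big)_+ .$$
*Here $\bar u_k$ consists of the first three coordinates of $\bar w_k$.*

Up to an error $O(\alpha^2)$ on $\Omega$, the limit is thus an arbitrary width-$m$ network in the variables $\xi$ with the given output signs.

By homogeneity, one may instead start at $\bar\theta$ and use the teacher $\alpha^{-2}x_1$, which two neurons represent. So at almost every initialization, no function with bounded sublevel sets is an approximate regularizer for ReLU networks either.

**Theorem 6.4.** *Let $n\ge1000$, $d\ge100n^2$ and $m\ge2$. Draw $n$ independent samples from $\mathcal D_d$. Independently, draw standard Gaussian vectors $\bar w_k$ and put $\bar a_k=\pm|\bar w_k|$ with independent uniform signs. With probability at least $0.99-(3/4)^m$, for all sufficiently small $\alpha$, every GF from $\alpha\bar\theta$ converges to an interpolant with squared norm at least $\sqrt n/25$ and test error at least $1/2000$.*

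Here the teacher has squared norm 4. A minimum-norm interpolant therefore has $\sum_k|a_k||w_k|\le2$. This class has Rademacher complexity $O(n^{-1/2})$, uniformly in $m$ and $d$ (Neyshabur et al., 2015). So norm minimization has expected test error $O(n^{-1/2})$.

## 7 Conclusions and Discussion

### 7.1 Scope of the Recipes

The Crossing Mechanism applies to any model that begins with a fully connected layer, once a crossing set is found. We have not found crossing sets for deep ReLU networks. The mechanism prescribes only first-layer parameters, and we do not know whether all layers can be prescribed at once.

The datasets in Theorems 6.1–6.3 are worst-case. They depend on the initialization, lie close to a curve, and have more samples than the first layer has neurons. Theorem 6.4 removes these features, but it is limited to ReLU networks with small balanced initialization. None of our results concerns classification losses.

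### 7.2 Conclusion

For linear regression and for a single ReLU neuron, a simple teacher forces GF to return a simple solution on every dataset. For NNs this is false at every depth, and in wide NNs one teacher can produce approximately any function. A theory that bounds the complexity of the trained network by that of the teacher must therefore make assumptions about the inputs.

## A Appendix

### Proof of Lemma 3.1

Let $s$ be the Sigmoid. Both $s$ and $\tanh$ are transcendental over $\mathbb R(t)$. For $\sigma=s$, $\sigma=\tanh$ and $\sigma=ts$ (SiLU), the four functions are polynomials of degrees $0,1,2,3$ in $s$ or $\tanh$, with coefficients in $\mathbb R[t]$. So they are independent.

For the other two activations, suppose $p_0+p_1\sigma+p_2\sigma'+p_3\sigma\sigma'=0$ with polynomials $p_i$.

For Softplus this reads $(p_0+p_2s)+(p_1+p_3s)\sigma=0$. Since $\sigma'=s$ has simple poles, $\sigma$ has no meromorphic extension to $\mathbb C$. Hence both brackets vanish, and so do all $p_i$.

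For GELU, $\sigma=t\mathsf N$, where $\mathsf N$ is the normal distribution function. At $t=iy$ with $y\to\infty$, $|\sigma\sigma'|$ has order $ye^{y^2}$, while the other three functions are $O(ye^{y^2/2})$. Thus $p_3=0$ and
$$p_0+(tp_1+p_2)\mathsf N+tp_2\mathsf N'=0.$$
Letting $t\to-\infty$ gives $p_0=0$, and letting $t\to+\infty$ gives $tp_1+p_2=0$. Then $p_2=p_1=0$. ∎

### Proof of Lemma 5.1

Let $E$ be a linear right inverse of the linear part of $\xi$. For $z\in Z$, choose a vector $\nu(z)$ parallel to $P$ along which $f_{\theta_0}-g$ has derivative 1 at $z$. Given finitely many $z_j\in Z$, $\xi_j\in\mathbb R^r$ and $t_j\in\mathbb R$, put
$$x_j=z_j+\epsilon\big(E\xi_j+t_j\nu(z_j)\big),\qquad y_j=g(x_j).$$
Then $\xi(x_j)=\epsilon\xi_j$, and $x_j\in\Omega$ for small $\epsilon>0$.

Use the coordinates $u=(\eta,V)$, where $\varphi=\varphi_0+\epsilon\eta$. Put $u_0=(0,V_0)$ and $u^*=(0,V^*)$, and define
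$$R_j(u)=\frac{F(\varphi_0+\epsilon\eta,x_j,\epsilon V\xi_j)-g(x_j)}{\epsilon},\qquad (Ju)_j=\psi(z_j)\cdot\eta+\delta(z_j)^TV\xi_j .$$
Thus $L_S=\epsilon^2|R|^2/2$. Taylor's formula gives
$$R_j(u)=(Ju)_j+t_j+\lambda_j\cdot\xi_j+O(\epsilon),\qquad DR(u)=J+O(\epsilon),\tag{4}$$
uniformly for bounded $u,\xi_j,t_j$, where $\lambda_j$ depends only on $z_j$. For any $\omega$, the choice $t_j=-(J\omega)_j-\lambda_j\cdot\xi_j$ therefore gives
$$R(u)=J(u-\omega)+O(\epsilon).\tag{5}$$
In both parts we include $K$ *anchor* samples, for which $\xi_j=0$ and the $\psi(z_j)$ form a basis.

**(a)** Let $\omega=(\bar\eta,\bar V)$ range over a closed ball $B$ centered at $u^*$. Define $\xi_i(\omega)$ by
$$\bar V-V_0=\sum_i\delta(z_i)\xi_i(\omega)^T,$$
and take $B$ so small that these vectors never vanish. Add the $m$ pairs $(z_i,\xi_i(\omega))$ to the anchors, and choose all $t_j$ as in (5).

Let $\Pi$ be the orthogonal projection onto the span of the independent matrices $\delta(z_i)\xi_i(\omega)^T$. The map $J$ is onto, and its kernel is $\{\eta=0,\ \Pi V=0\}$. By compactness, there is $C\ge1$ such that for all $\omega\in B$,
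$$\|J\|\le C,\qquad |J^Tv|\ge|v|/C,\qquad |\eta|+|\Pi V|\le C|J(\eta,V)|.\tag{6}$$

Put $C_1=1+C\max_B|u_0-\omega|$. Choose a ball $\mathcal B$ whose interior contains all $u$ that satisfy, for some $\omega\in B$,
$$|V-V_0|\le8C^3C_1,\qquad|\eta-\bar\eta|\le C(C_1+1).\tag{7}$$
Take $\epsilon\le1$ so small that, on $\mathcal B$, the error in (5) is at most 1 and $\|DR-J\|\le1/(2C)$.

GF reads $\dot\eta=-(D_\eta R)^TR$ and $\dot V=-\epsilon^2(D_VR)^TR$. While $u\in\mathcal B$,
$$\frac{d}{dt}\frac{|R|^2}{2}\le-\epsilon^2|(DR)^TR|^2\le-\frac{\epsilon^2}{4C^2}|R|^2 .$$
Hence $|R|\le C_1e^{-\epsilon^2t/(4C^2)}$ and $\epsilon^2\int|R|\,dt\le4C^2C_1$. Since $|\dot V|\le2C\epsilon^2|R|$, the first bound in (7) holds. The second follows from (5) and (6). So the flow never leaves $\mathcal B$.

The flow converges exponentially, uniformly in $\omega$, to a zero $u_\infty(\omega)$ of $R$. In particular, $u_\infty$ is continuous on $B$.

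By (5) and (6), $\eta_\infty-\bar\eta$ and $\Pi(V_\infty-\bar V)$ are $O(\epsilon)$. By (4), $(I-\Pi)\dot V=O(\epsilon^3|R|)$, which integrates to $O(\epsilon)$. Also $(I-\Pi)(\bar V-V_0)=0$. Therefore
$$u_\infty(\omega)=\omega+O(\epsilon)\quad\text{uniformly on }B.$$
For small $\epsilon$, the continuous map $\omega\mapsto u^*+\omega-u_\infty(\omega)$ sends $B$ into itself. Brouwer's theorem gives a fixed point, and there $u_\infty(\omega)=u^*$.

**(b)** Choose $z_1,\dots,z_m\in Z$ such that the $\delta(z_i)$ form a basis. Add to the anchors the $mr$ pairs $(z_i,e_l)$, where $e_l$ runs over the standard basis of $\mathbb R^r$. Now $J$ is invertible. Take $\omega=u^*$. By (4) and the intermediate value theorem, we can change each $t_j$ by $O(\epsilon)$ so that $R(u^*)=0$ exactly.

Let $D=|J(u_0-u^*)|$ and $T=\{u:|J(u-u^*)|\le3D+1\}$. For small $\epsilon$, we have $|(DR-J)v|\le\frac12|Jv|$ for all $v$ on this convex set. So $DR$ is invertible on $T$, and
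$$\tfrac12|J(u-u^*)|\le|R(u)|\le\tfrac32|J(u-u^*)| .$$
These facts give the three listed properties. Moreover $|\varphi-\varphi_0|=O(\epsilon)$ on $T$.

A preconditioned flow decreases $L_S$, so it stays in $T$. There it satisfies $\dot L_S\le-c'L_S$ for some $c'>0$. Hence it converges to the only zero of $L_S$ in $T$. ∎

### Proof of Lemma 5.2

Constants in $O(\cdot)$ may depend on the sample and on $\bar\theta$, but not on $\alpha$ or on time. Write $f=f_{\theta(t)}$, $r_i=y_i-f(x_i)$ and $\ell=\frac1n\sum_i r_i^2$. After rescaling time,
$$\dot w_k=a_k\rho_k,\qquad\dot a_k=w_k\cdot\rho_k,\qquad\rho_k=\frac1n\sum_is_{ki}r_ix_i,$$
where $s_{ki}$ is a subgradient of ReLU at $w_k\cdot x_i$.

An absolutely continuous function has derivative zero almost everywhere on its zero set. So the chain rule holds almost everywhere, and $\dot\ell=-2|\dot\theta|^2$. The balance $|a_k|=|w_k|$ is preserved, and
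$$\Big|\frac d{dt}\log|a_k|\Big|\le2\sqrt\ell .\tag{8}$$
In particular, the signs of the $a_k$ never change.

Let $\mathcal P$ be the set of neurons with $a_k>0$ that are initially active on some sample. The other positive neurons never move. Put
$$A=\sum_{\mathcal P}a_k^2,\qquad \beta=\sum_{\mathcal P}a_kw_k,\qquad B=\sum_{a_k<0}a_k^2 .$$

*First phase.* Let $T$ be the first time at which $\max_if(x_i)=0.8$. The labels are $0.9$ or $1$, so before $T$ we have $r_i\ge0.1$ and all $\dot a_k\ge0$. Hence $B=O(\alpha^2)$ and $r_i\le2$. Since $x_i\cdot x_j\ge0.99$ and $|x_i|\le1.42$, each $k\in\mathcal P$ satisfies
$$\frac d{dt}\,w_k\cdot x_i\ \ge\ \frac{0.99\,a_k}{n}\sum_js_{kj}r_j\ \ge\ \max\Big\{\frac{|\dot w_k|}2,\ \frac{a_k(0)}{20n}\Big\}.\tag{9}$$

Let $t_0=60n$. By (8), all parameters are $O(\alpha)$ up to time $t_0$, so $t_0<T$. On $[t_0,T]$, (9) gives $w_k\cdot x_i\ge a_k(0)$ for all $i$ and all $k\in\mathcal P$. Then $\dot a_k\ge0.1a_k(0)$, which forces $T=O(\alpha^{-2})$. Also by (9), $w_k\cdot x_i\ge a_k/2-O(\alpha)$, so $A(T)=O(1)$.

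On $[t_0,T]$, all $k\in\mathcal P$ have $\rho_k=\rho:=\frac1n\sum_i r_ix_i$. Each $\rho\cdot x_i$ lies between $0.99$ and $1.03$ times the mean residual, because $n\ge1000$. Hence, at time $T$,
$$f(x_i)\ge0.96\cdot0.8-O(\alpha)\ge0.75\quad\text{for all }i.$$
Thus $\ell(T)\le1/16$.

*Second phase.* Let $T'$ be the first later time at which some $f(x_i)=1/4$, or some $w_k\cdot x_i=0$ with $k\in\mathcal P$. On $[T,T')$ we have $A\ge1/8$. Since the $J_i$ are distinct, $|\rho|^2\ge\ell/n$. Therefore $\dot\ell\le-\ell/(4n)$ and $\int_T^{T'}\sqrt\ell\,dt=O(1)$. By (8), on this interval,
$$B=O(\alpha^2),\qquad A=O(1),\qquad 1/a_k=O(1/\alpha)\quad(k\in\mathcal P).$$

Let $\Pi$ be the orthogonal projection onto the span of the $x_i-x_j$ with $\zeta_i=\zeta_j$. On $[t_0,T')$ we have $f(x_i)=\beta\cdot x_i+O(\alpha^2)$, and so $\Pi\beta=-n\Pi\rho+O(\alpha^2)$. Consequently
$$\frac12\frac d{dt}\sum_{\mathcal P}|\Pi w_k|^2=\Pi\beta\cdot\Pi\rho\le O\big(\min\{\alpha^4,\alpha^2\sqrt\ell\}\big).$$
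Integrating the first bound over $[t_0,T]$ and the second afterwards gives $\sum_{\mathcal P}|\Pi w_k|^2=O(\alpha^2)$. So $\Pi\beta=O(\alpha)$, and residuals with equal $\zeta_i$ differ by $O(\alpha)$. Each class holds at least a quarter of the sample, so $|r_i|\le2\sqrt\ell+O(\alpha)$. Hence $f(x_i)\ge0.4-O(\alpha)$ on $[T,T')$.

For $j,k\in\mathcal P$, the quantity $a_ja_k-w_j\cdot w_k$ is constant on $[t_0,T')$. Thus $|w_j/a_j-w_k/a_k|^2=O(\alpha^2)/(a_ja_k)$, and
$$\Big|A\frac{w_k}{a_k}-\beta\Big|\le\sum_{j\in\mathcal P}a_j^2\Big|\frac{w_k}{a_k}-\frac{w_j}{a_j}\Big|=O(\sqrt\alpha).$$
It follows that $A\,w_k\cdot x_i/a_k\ge0.4-O(\sqrt\alpha)$ on $[T,T')$. Neither stopping condition can occur, so $T'=\infty$. Since $|\dot\theta|=O(\sqrt\ell)$, GF converges to an interpolant $\theta^*$.

*The limit.* Let $\bar x_-,\bar x_0,\bar x_+$ be the sample means of the three classes. Then
$$\beta\cdot(\bar x_-+\bar x_+-2\bar x_0)=-0.1+O(\alpha^2),\qquad|\bar x_-+\bar x_+-2\bar x_0|^2\le24/n .$$
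So $|\theta^*|^2\ge2|\beta|\ge\sqrt n/25$ for small $\alpha$.

Finally, $B=O(\alpha^2)$ means that $f_{\theta^*}$ is within $O(\alpha^2)$ of a convex function on $\Omega$. Let $\Delta_-,\Delta_0,\Delta_+$ be the conditional means of $f_{\theta^*}(x)-y$ given $\zeta$, under $\mathcal D_d$. Convexity gives $\Delta_-+\Delta_+-2\Delta_0\ge0.1-O(\alpha^2)$. By the inequalities of Jensen and Cauchy–Schwarz, the test error is at least $(0.1-O(\alpha^2))^2/18\ge1/2000$. ∎

### Proof of Proposition 6.1

We use the following fact several times. If finitely many functions converge pointwise to linearly independent limits, then they are eventually independent. Indeed, independence is detected by a determinant of point values.

**Lemma A.1.** *Let $\sigma$ be admissible. Let $\mathcal E$ be a finite-dimensional space of analytic functions on an interval, and let $\gamma$ be analytic and nonconstant there. For each $N$ there are $q_k=w_k\gamma+b_k$, $k\le N$, with all $w_k\ne0$, such that the $4^N$ products*
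$$\prod_k\chi_k(q_k),\qquad\chi_k\in\{1,\sigma,\sigma',\sigma\sigma'\},$$
*satisfy no nontrivial linear relation with coefficients in $\mathcal E$.*

*Proof.* Let $N=1$. Near a point $t_0$ with $\gamma'(t_0)\ne0$, use $s=\gamma-\gamma(t_0)$ as the coordinate. Choose a basis $e_i(s)=s^{n_i}(1+O(s))$ of $\mathcal E$ with distinct $n_i$, and put $q_1=ws$. As $w\to\infty$,
$$w^{n_i}e_i(\tau/w)\chi(\tau)\to\tau^{n_i}\chi(\tau)\qquad(\tau\in\mathbb R).$$
The limits are independent by admissibility, so any large $w$ works.

For larger $N$, repeat this step, each time replacing $\mathcal E$ by $\sum_\chi\chi(q_k)\mathcal E$. ∎

Let $\phi_1,\dots,\phi_K$ be the derivatives of $f_\theta$ with respect to all parameters except the first-layer weights of $x_3,\dots,x_d$. On any plane $P$ parallel to $e_1,e_2$, they span the same functions as the $K$ components of $\psi$. Put
$$\Gamma=f_\theta-g,\qquad X=(\partial_2\Gamma)\partial_1-(\partial_1\Gamma)\partial_2,\qquad\mathcal W(\theta,x)=\det\big(X^{i-1}\phi_j(x)\big)_{i,j\le K}.$$
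The integral curves of $X$ lie in such planes and in level sets of $\Gamma$, and $\mathcal W$ is the Wronskian along them. It is analytic on $\mathbb R^M\times\Omega$ and does not depend on the output bias.

Independent analytic functions have a Wronskian that is not identically zero. To show $\mathcal W\not\equiv0$, it therefore suffices to find one network and one regular level curve in such a plane on which the $\phi_j$ are independent.

*Step 1: a network of one variable.* Fix a point where $\partial_2g\ne0$, and let $g_0$ be the value of $g$ there. Work in the plane through this point, with coordinates $(t,s)=(x_1,x_2)$. For $t$ in a small interval and small $\tau$, the equation $g(t,s)=g_0+\tau$ has an analytic solution
$$s=Y(t,\tau)=Y_0(t)+\kappa(t)\tau+O(\tau^2),$$
where $\kappa$ has no zeros.

We build a network that depends only on $t$. Start with $\gamma_0=t$ and $\mathcal E_0=\operatorname{span}(1,t,Y_0)$. For $l=1,\dots,H$, choose $q^l_1,\dots,q^l_{m_l}$ by Lemma A.1, applied to $\gamma_{l-1}$ and the space $\mathcal E_{l-1}+\kappa\mathcal E_{l-1}$. Then put
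$$\gamma_l=\sum_k\sigma(q_k^l),\qquad\mathcal E_l=\mathbb R+\sum_k\mathbb R\,\sigma(q^l_k)+\sum_k\sigma'(q^l_k)\,\mathcal E_{l-1}.$$
The lemma shows that $\gamma_l$ is nonconstant, so the construction continues. The output is $f=\gamma_H$. All weights after the first layer are nonzero.

Let $e\in\mathcal E_0^m$, and let $v=(\dot W^l,\dot b^l)_{l\ge2}$ be a variation of the later layers. Define $\mathcal D(e,v)=\dot q^{H+1}$ by
$$\dot q^1=e,\qquad\dot q_j^{l+1}=\dot b_j^{l+1}+\sum_k\dot W^{l+1}_{jk}\sigma(q^l_k)+\sum_kW^{l+1}_{jk}\sigma'(q_k^l)\,\dot q^l_k .$$
By induction, $\dot q_k^l\in\mathcal E_{l-1}$. If $\dot q^{l+1}\equiv0$, Lemma A.1 gives $\dot b^{l+1}=0$, $\dot W^{l+1}=0$ and $\dot q^l\equiv0$. Descending through the layers shows that $\mathcal D$ is injective. Note that
$$\mathcal D(e,0)=\sum_k\delta_ke_k,\qquad\text{where }\delta_k=\partial f/\partial q_k^1 .$$

*Step 2: a level curve.* Multiply the output weights by a small $\lambda\ne0$. The graph of $Y^\lambda(t)=Y(t,\lambda f(t))$ is a regular level curve of $\lambda f-g$. On this curve the $\phi_j$ are, up to nonzero constant factors,
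$$\delta_k,\quad t\delta_k,\quad Y^\lambda\delta_k\quad(k\le m),$$
together with the functions $\mathcal D(0,v)$ for $v$ in the standard basis.

If $Y_0$ is not affine, then $1,t,Y_0$ are independent. By injectivity of $\mathcal D$, the listed functions are independent at $\lambda=0$, and hence for small $\lambda$.

If $Y_0$ is affine, we may replace $Y^\lambda$ by $(Y^\lambda-Y_0)/\lambda$ without changing the span. This quotient tends to $\kappa f$. A relation among the limits has the form
$$\mathcal D(e,v)+\kappa f\,\mathcal D(\mu,0)=0,$$
with affine functions $e_k$ and $\mu\in\mathbb R^m$. Write $\mathcal D(\mu,0)=\sum_k\sigma'(q_k^H)p_k$, where $p_k\in\mathcal E_{H-1}$. Since $f=\sum_j\sigma(q^H_j)$, the coefficient of $(\sigma\sigma')(q^H_k)$ in the relation is $\kappa p_k$. By Lemma A.1, every $p_k$ vanishes. Injectivity of $\mathcal D$ gives first $\mu=0$, and then $e=0$ and $v=0$. So the functions are again independent for small $\lambda\neq0$.

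In both cases $\mathcal W\not\equiv0$.

*Step 3: almost every initialization.* Write $\theta=(\theta^-,c)$, where $c$ is the output bias. By analyticity and Fubini's theorem, for almost every $\theta^-$ the zero set $\mathcal N$ of $\mathcal W(\theta,\cdot)$ is null in $\Omega$. Let $\Gamma_0=f_{(\theta^-,0)}-g$. The coarea formula gives
$$\int_{\mathbb R}\mathcal H^{d-1}\big(\mathcal N\cap\{\Gamma_0=-c\}\big)\,dc=\int_{\mathcal N}|\nabla\Gamma_0|\,dx=0 .$$
By Sard's theorem, for almost every $c$ the level set $\{\Gamma_0=-c\}$ is either empty or a smooth hypersurface, which has positive $\mathcal H^{d-1}$ measure. So for almost every $\theta_0$, if $f_{\theta_0}-g$ has a zero, then it has a zero $x^0$ with $\mathcal W(\theta_0,x^0)\ne0$.

At such a point $X(x^0)\ne0$, since otherwise the second row of the determinant would vanish. Let $Z$ be a short arc of the integral curve through $x^0$. Conditions 1 and 2 of Definition 5.1 hold, and the vectors $\psi(z)$ span $\mathbb R^K$. Since $\psi(z)$ contains the block $\delta(z)\pi(z)^T$, the vectors $\delta(z)$ span $\mathbb R^m$. ∎

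### Proof of Proposition 6.2

Let $\bar u_k$ be the first three coordinates of $\bar w_k$. For almost every $\bar\theta$, all $\bar a_k\neq0$, and the projections of the $\bar u_k$ onto $e_1^\perp$ are pairwise linearly independent. Let $n_k\in\mathbb R^3$ be a unit vector orthogonal to $e_1$ and $\bar u_k$. Since $m\ge2$, almost every $\bar\theta$ also satisfies
$$\sum_j\bar a_j|\bar u_j\cdot n_k|\ne0\quad\text{for all }k.\tag{10}$$

On $P$, the initial network is $f(z)=\alpha^2\sum_j\bar a_j(\bar u_j\cdot z)_+$. For small $\alpha$, the equation $z_1=f(z)$ has a unique solution $z_1=\chi(z_2,z_3)$, by contraction. The function $\chi$ vanishes at 0 and has Lipschitz constant $O(\alpha^2)$.

Consider the loop $t\mapsto(\chi(\cos t,\sin t),\cos t,\sin t)$. It is close to the unit circle of $e_1^\perp$ in the Lipschitz norm. So it crosses each plane $\bar u_k^\perp$ at exactly two points $p_k^\pm$, which tend to $\pm n_k$ as $\alpha\to0$. These $2m$ points are distinct.

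The vectors $p_k^+$ and $p_k^-$ are independent. Otherwise $p_k^-=-p_k^+$, which gives $f(p_k^+)+f(-p_k^+)=0$. For small $\alpha$ this contradicts (10).

Let $Z$ be the loop without these $2m$ points. On each arc $A$ of $Z$, the set $I_A$ of active neurons is constant. Near the arc, $f-g$ is linear with gradient
$$N_A=\sum_{k\in I_A}s_k\varphi_k-e_1=-e_1+O(\alpha^2).$$
So conditions 1 and 2 of Definition 5.1 hold, and $A$ spans $N_A^\perp$.

If the vectors $\psi(z)$ did not span, there would be $c_1,\dots,c_m\in\mathbb R^3$, not all zero, with $\sum_{k\in I_A}c_k\cdot z=0$ on every arc $A$. Comparing the two arcs that meet at $p_k^\pm$ gives $c_k\cdot p_k^\pm=0$. Hence, for suitable scalars,
$$c_k=\lambda_ks_k\varphi_k,\qquad\sum_{k\in I_A}c_k=\lambda_AN_A.$$
For adjacent arcs with $I_{A'}=I_A\cup\{k\}$, subtraction gives
$$\lambda_ks_k\varphi_k=(\lambda_{A'}-\lambda_A)N_A+\lambda_{A'}s_k\varphi_k .$$
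The vectors $N_A$ and $\varphi_k$ are independent for small $\alpha$, so $\lambda_A=\lambda_{A'}=\lambda_k$. Going around the loop shows that all these scalars have a common value $\lambda$. Then $\lambda(N_A+e_1)=\lambda N_A$, so $\lambda=0$, a contradiction.

Finally, $\psi(z)=(\delta_k(z)z)_k$, so the vectors $\delta(z)$ span as well. ∎

### Proof of Theorem 6.1

Take $P$ and the analytic arc $Z$ from Proposition 6.1.

**(a)** We have $K+m=M-m(d-3)$. If $\theta^*=\theta_0$, any $K+m$ points of $Z$ will do. Otherwise choose $y$ with $p=(V^*-V_0)y\ne0$.

Consider $\det(\delta(z_1),\dots,\delta(z_m))$ and the $m$ determinants obtained from it by replacing one column with $p$. They are analytic on $Z^m$. None vanishes identically, because the values of $\delta$ span $\mathbb R^m$. Choose $z_1,\dots,z_m$ at which all are nonzero.

Then $V^*-V_0=\sum_i\delta(z_i)\xi_i^T$ for unique vectors $\xi_i$, and Cramer's rule gives $\xi_i\cdot y\ne0$. Lemma 5.1(a) applies.

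**(b)** The claim about flows is Lemma 5.1(b). For gradient descent, note that the points $z_j$ and vectors $\xi_j$ in its proof do not depend on $\theta^*$. For small $\epsilon$, the $x_j$ lie in a fixed compact subset of $\Omega$, and $T$ lies in $\{|\varphi-\varphi_0|\le1,\ |\epsilon V|\le1\}$.

The loss depends on $V$ only through $\epsilon V$. So within distance 1 of $T$, its gradient and Hessian are bounded by a constant $\Lambda$ independent of $\theta^*$. For $\theta\in T$ and $0\le s\le1/\Lambda$, it follows that
$$L_S(\theta-s\nabla L_S(\theta))\le L_S(\theta)-\tfrac s2|\nabla L_S(\theta)|^2 .$$
With step size at most $1/\Lambda$, the segment between consecutive iterates therefore never meets $\partial T$. The loss decreases geometrically, and the iterates converge to $\theta^*$. ∎

### Proof of Corollary 6.1

Fix a nonconstant network $g_0$, and consider the countably many teachers $g_0+c$ with $c\in\mathbb Q$. Each is a network of the given architecture. For almost every $\theta_0$, the function $f_{\theta_0}-g_0$ is nonconstant on $\Omega$, so it takes a rational value. Thus Theorem 6.1 applies to one of these teachers.

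By (1), every approximate regularizer is bounded above on the unbounded set $\mathcal A_P$. Now take $z\in Z$ with $\delta(z)\ne0$. On $\mathcal A_P$, the gradient $\nabla_xf_\theta(z)$ equals a constant plus $(D\xi)^TV^T\delta(z)$. This is unbounded in $V$, so the Lipschitz constant is unbounded too. ∎

### Proof of Theorem 6.2

Let $Q\supset\Omega$ be a closed cube. After a permutation of the coordinates, the plane in Theorem 6.1 lies in a hyperplane $\{x_d=\tau\}$ that meets $Q$. Write $\ell(x)=x_d-\tau$. Adding $\ell(x)v$ to $q^1$, for any $v\in\mathbb R^m$, gives a point of $\mathcal A_P$. It suffices to show that, with probability tending to one, for every such $\tau$ some $v$ gives the required approximation.

At the cost of an error $\varepsilon/2$ and an exceptional set of volume $\varepsilon/3$, we may assume that $h$ takes finitely many values, all in $[-R,R]$ for some $R>0$.

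*The later layers.* The set $\sigma([-R,R])$ contains an interval $[s_0-r,s_0+r]$ with $r>0$. For $2\le l\le H$, the image of $[-R,R]^{m_l}$ under $q^l\mapsto q^{l+1}$ therefore contains
$$b^{l+1}+s_0W^{l+1}\mathbf 1+rW^{l+1}[-1,1]^{m_l}.$$
The law of the center of this convex set does not depend on $m_l$. Its support function about the center is $r\sum_k|W^{l+1}_{\cdot k}\cdot e|$. By the uniform law of large numbers, this grows like $\sqrt{m_l}$, uniformly over unit vectors $e$, when $m_{l+1}$ is fixed. So the image contains $[-R,R]^{m_{l+1}}$ with probability tending to one.

Hence, in the stated limit, the map $N:q^2\mapsto f_{\theta_0}$ takes every value in $[-R,R]$ with probability tending to one. If $H=1$, then $N$ is the identity. Condition on such an $N$, which is independent of the first two layers.

By Lusin's theorem, there is a continuous $\tilde h:Q\to\mathbb R^{m_2}$ with $N\circ\tilde h=h$ on $\Omega$ outside a set of volume $\varepsilon/3$. Choose $\rho>0$ so that each slab $\{|\ell|<\rho\}\cap Q$ has volume at most $\varepsilon/3$. Since $N$ is continuous, it remains to make $q^2$ uniformly as close to $\tilde h$ as we wish outside this slab. Here $m_2$ is fixed and $m\to\infty$.

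*The first layer.* Let $(w_k,b_k)$ be the first-layer neurons. Write the columns of $W^2$ as $A_k/\sqrt m$, where $A_k\sim N(0,I)$. For bounded measurable $\mu:\mathbb R^{d+1}\to\mathbb R^{m_2}$, put
$$v_k=\frac{A_k\cdot\mu(w_k,b_k)}{\sqrt m},\qquad(\mathcal T\mu)(x)=\mathbb E\big[\mu(w,b)\,\sigma'(w\cdot x+b)\big].$$
The resulting change in $q^2(x)$ is
$$\frac{\ell(x)}m\sum_kA_kA_k^T\mu(w_k,b_k)\,\sigma'(w_k\cdot x+b_k)+O\Big(m^{-3/2}\sum_k|A_k|^3\Big).$$
By the uniform law of large numbers, it converges in probability to $\ell\,\mathcal T\mu$, uniformly in $x$ and $\tau$.

The range of $\mathcal T$ is dense in $C(Q;\mathbb R^{m_2})$. It is enough to check one coordinate. A signed measure $\nu$ that annihilates the range satisfies $\int\sigma'(w\cdot x+b)\,d\nu(x)=0$ for all $(w,b)$. Since $\sigma$ is not a polynomial, differentiating in $w$ at 0 shows that all moments of $\nu$ vanish. Hence $\nu=0$.

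Given the first layer, the initial $q^2$ is a Gaussian field. Since $\sigma'$ is bounded,
$$\mathbb E|q^2(x)-q^2(x')|^p\le C_p|x-x'|^p$$
for all $p\ge2$, uniformly in $m$. Also $\mathbb E|q^2(x)|^2$ is bounded. By the Kolmogorov–Chentsov criterion, the laws of $q^2$ are tight in $C(Q;\mathbb R^{m_2})$. So, with probability as close to one as we wish, all the functions
$$\frac{\ell\,(\tilde h-q^2)}{\max\{\ell^2,\rho^2\}},$$
as $\tau$ varies, lie in a compact set that does not depend on $m$.

Approximate this compact set, to any desired accuracy, by finitely many functions $\mathcal T\mu_j$. The convergence above holds for all $\mu_j$ simultaneously. For each $\tau$, the nearest $\mathcal T\mu_j$ then gives a vector $v$ that moves $q^2$ uniformly close to $\tilde h$ on $\{|\ell|\ge\rho\}$. ∎

### Proof of Theorem 6.3

Apply Lemma 5.1(b) to the model (3), using the crossing set of Proposition 6.2. For small $\epsilon$ in the proof of that lemma, throughout $T$ all $\varphi_k$ are nonzero and no preactivation vanishes on the data.

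Put $\beta_k=|a_k|w_k$. GF preserves $c_k=a_k^2-|w_k|^2$ (Du et al., 2018). Hence, while $\beta\in T$,
$$a_k^2=\tfrac12\Big(c_k+\sqrt{c_k^2+4|\beta_k|^2}\Big)>0 .$$
So the signs $s_k$ stay fixed, and $\theta$ is a smooth function of $\beta$. Differentiating gives, as in Azulay et al. (2021),
$$\dot\beta_k=-(a_k^2I+w_kw_k^T)\,\nabla_{\beta_k}L_S .$$
This is a flow with a continuous positive definite preconditioner. By Lemma 5.1(b), it stays in $T$ and converges to the prescribed point. Therefore $\theta$ converges too. ∎

### Proof of Theorem 6.4

Two of the $J_i$ coincide with probability at most $n^2/(2(d-2))<0.006$. By Hoeffding's inequality, some class has fewer than $n/4$ members with probability at most $3e^{-n/72}<0.001$. So the sample is good with probability at least $0.99$.

Almost surely, all $\bar w_k\cdot x_i\ne0$. Each neuron is positive and active on the first sample with probability $1/4$, independently of the others. So such a neuron exists with probability $1-(3/4)^m$, and Lemma 5.2 applies. ∎
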